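# Merging a System of Monotone Equilibrium Problems without Resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Buong use resolvents to merge a system of monotone equilibrium problems into one monotone problem with the same solutions. We ask whether an explicit formula can do this, and at what cost. We consider solvable systems on a bounded closed convex subset of a Hilbert space whose bifunctions have Lipschitz diagonal gradients $A_i$. If the $A_i$ have Lipschitz derivatives, two evaluations of each suffice, and the merged mapping is inverse strongly monotone. If they are only Lipschitz, then for a fixed number of problems $O(\varepsilon^{-2})$ evaluations suffice at points of residual at least $\varepsilon$. For two or more problems on an infinite-dimensional ball, this order is optimal among coordinate-free procedures whose output depends continuously on the data. As an application, the same bounds are obtained for writing a single monotone variational inequality as a fixed point problem for an explicit nonexpansive mapping.

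## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the projection onto $C$. Given bifunctions $F_1,\dots,F_N:C\times C\to\mathbf R$, one looks for a point of

$$S:=\bigcap_{i=1}^N \mathrm{EP}(F_i),\qquad \mathrm{EP}(F):=\{u\in C: F(u,v)\ge0\ \ \forall v\in C\}. \tag{1.1}$$

Suppose that $F_i(u,u)=0$, that $F_i(u,v)+F_i(v,u)\le0$, and that $F_i(u,\cdot)$ is convex and differentiable. The diagonal gradient $A_i(u):=\nabla_vF_i(u,u)$ satisfies $\langle A_i(u),v-u\rangle\le F_i(u,v)$, so it is monotone. Since $u\in \mathrm{EP}(F_i)$ means that $u$ minimizes $F_i(u,\cdot)$,

$$\mathrm{EP}(F_i)=\mathrm{VI}(C,A_i):=\{u\in C:\langle A_i(u),v-u\rangle\ge0\ \ \forall v\in C\}. \tag{1.2}$$

We therefore identify the system with $(A_1,\dots,A_N)$. The first condition below is always assumed, and the second only where stated. The constants in them are regarded as known.

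**Condition 1.** Each $A_i:C\to H$ is monotone and $L$-Lipschitz, and $S\neq\emptyset$.

**Condition 2.** Each $A_i$ is Fréchet differentiable on a neighborhood of $C$, with $\|A_i'(x)\|\le L$ and $\|A_i'(x)-A_i'(y)\|\le\Lambda\|x-y\|$ for $x,y\in C$.

Recall that $M$ is *$\beta$-inverse strongly monotone* if $\langle M(x)-M(y),x-y\rangle\ge\beta\|M(x)-M(y)\|^2$ for all $x,y$. The method of Kim and Buong [1] rests on the mapping

$$\sum_{i=1}^N(I-T_i), \tag{1.3}$$

where $T_i$ is the resolvent of $F_i$ (see [2]). This mapping is inverse strongly monotone, its zero set is $S$, and it depends continuously on the data [1, Lemma 2.3]. However, each of its values requires the exact solution of $N$ auxiliary equilibrium problems. Our question is whether these implicit steps are needed.

**Definition 1.1.** A *rule* is a deterministic procedure which, given $x\in C$, repeatedly chooses an index $i$ and a point $q\in C$ and receives the answer $A_i(q)$. After finitely many such evaluations it returns a vector $M(x)$. Its choices and output may be arbitrary functions of $x$ and the answers received. The rule *merges* a class of systems if, for every system in the class, $M$ is monotone on $C$ and $\mathrm{VI}(C,M)=S$.

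**Definition 1.2.** A rule is *stable* if, for each $x$, the output $M(x)$ depends continuously on the system in the class, with respect to uniform convergence on bounded sets.

When $C$ is $H$ or a ball centered at $0$, a rule is *coordinate-free* if it commutes with every orthogonal operator $Q$. That is, applying $Q$ to $x$ and to the answers received leaves the next index and the decision to stop unchanged, and applies $Q$ to the next point or to the output.

**Definition 1.3.** The *residual* at $x\in C$ is

$$\rho(x):=\max_i\rho_i(x),\qquad \rho_i(x):=\|x-P_C(x-A_i(x)/L)\|. \tag{1.4}$$

It vanishes exactly on $S$. For a given rule, $\operatorname{cost}(\varepsilon)$ is the supremum of the number of evaluations over all systems satisfying Condition 1 and all $x$ with $\rho(x)\ge\varepsilon$.

The simplest candidate rule is a convex combination of the data. Ha, Thanh, Hai, Manh and Dinh [3] showed that it can create false solutions.

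Other candidates come from the methods of Korpelevich [4] and Tseng [5]. Gorbunov, Loizou and Gidel [6] proved that the extragradient operator is inverse strongly monotone for affine monotone data and small steps, and that this fails for general monotone Lipschitz data.

One can also approximate a resolvent with logarithmically many evaluations, as in [7], but this gives no guarantee of exact monotonicity. The study of which fixed point reformulations can exist at all follows Ryu [8], who treated schemes built from resolvents and linear operations.

In this paper, we prove the following for $C$ contained in the ball of radius $R$ about $0$.

(a) Under Conditions 1 and 2, and for a small fixed $\gamma>0$, the formula

$$\begin{gathered} y_i=P_C(x-\gamma A_i(x)),\qquad G_i(x)=x-y_i-\gamma\big(A_i(x)-A_i(y_i)\big),\\ M(x)=\sum_{i=1}^N\Big(G_i(x)+\frac{\|G_i(x)\|^2}{4R^2}\,x\Big) \end{gathered} \tag{1.5}$$

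merges the system, and $M$ is inverse strongly monotone. The vector $G_i$ is Tseng's direction [5], and the quadratic term is the new ingredient. If $N\ge2$, $\dim H\ge2$ and $C$ has interior points, no stable rule using only the values $A_i(x)$ can do this.

(b) Under Condition 1 alone, there is a stable merging rule with $\operatorname{cost}(\varepsilon)\le N^2(400R/\varepsilon)^2$, and again $M$ is inverse strongly monotone.

(c) If $N\ge2$ and $C$ is the whole ball in an infinite-dimensional space, every stable coordinate-free rule merging all systems that satisfy Condition 1 has $\operatorname{cost}(\varepsilon)>(R/(60\varepsilon))^2$ for $\varepsilon\le R/60$.

Section 3 applies these results to nonexpansive reformulations and to the iteration of [1].

## 2. Main Results

We often restrict Lipschitz mappings to a segment $x(t)=x(0)+tw$, $0\le t\le1$, and denote the derivative in $t$ by a dot. Such a restriction is differentiable almost everywhere and is the integral of its derivative. We also use the fact that the output of a merging rule satisfies

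$$\langle M(x),x-s\rangle\ge\langle M(s),x-s\rangle\ge0,\qquad x\in C,\ s\in S. \tag{2.1}$$

Put $\beta:=1/(122N)$. The first lemma repairs a defect of monotonicity that is quadratic in the size of the mappings.

**Lemma 2.1.** *Let $\|x\|\le R$ on $C$. Let $G_1,\dots,G_N:C\to H$ be Lipschitz, with $\|G_i\|\le4R$ and with a nonempty set $Z$ of common zeros. Put $g:=(\sum_i\|G_i\|^2)^{1/2}$. Suppose that, almost everywhere on each segment in $C$,*

$$\sum_i\langle\dot G_i,w\rangle\ge\frac12\sum_i\|\dot G_i\|^2-\frac{g^2}{16R^2}\|w\|^2. \tag{2.2}$$

*Then*

$$M(x):=\sum_iG_i(x)+\frac{g(x)^2}{4R^2}\,x \tag{2.3}$$

*is $\beta$-inverse strongly monotone on $C$, and $\mathrm{VI}(C,M)=M^{-1}(0)=Z$.*

*Proof.* Set $D=(\sum_i\|\dot G_i\|^2)^{1/2}$ and $E=g\|w\|/R$. The derivative of $g^2$ is at most $2gD$ in absolute value. Since $\frac12DE\le\frac25D^2+\frac5{32}E^2$,

$$\langle\dot M,w\rangle\ge\frac{D^2}2-\frac{E^2}{16}+\frac{E^2}4-\frac{DE}2\ge\frac{D^2}{10}+\frac{E^2}{32}. \tag{2.4}$$

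From $g\le4R\sqrt N$ we also get

$$\|\dot M\|\le\sqrt N D+\frac{g}{2R}D+\frac g{4R}E\le\sqrt N(3D+E).$$

The Cauchy–Schwarz inequality now gives $\|\dot M\|^2\le(90+32)N\langle\dot M,w\rangle$. Integration and Jensen's inequality prove the first assertion. In the same way, (2.4) yields

$$\langle M(x)-M(y),x-y\rangle\ge\frac1{10}\sum_i\|G_i(x)-G_i(y)\|^2. \tag{2.5}$$

Clearly $Z\subset M^{-1}(0)\subset\mathrm{VI}(C,M)$. If $x\in\mathrm{VI}(C,M)$ and $y\in Z$, the left side of (2.5) is nonpositive, so $x\in Z$. □

The second lemma is needed for the lower bound. It allows a strongly monotone mapping to be changed independently near finitely many points.

**Lemma 2.2.** *Let $0<\mu\le\frac12$, let $A:H\to H$ be $\mu$-strongly monotone and $\frac12$-Lipschitz, and let $q_1,\dots,q_n$ be distinct nonzero points. There is $\delta>0$ with the following property. Whenever*

$$0<\|p_k\|\le\delta,\qquad\langle b_k,p_k\rangle\ge\mu\|p_k\|^2,\qquad\|b_k\|\le\tfrac12\|p_k\|\qquad(1\le k\le n), \tag{2.6}$$

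*some monotone $1$-Lipschitz mapping $\widehat A:H\to H$ agrees with $A$ at $0,q_1,\dots,q_n$ and satisfies $\widehat A(q_k+p_k)=A(q_k)+b_k$ for all $k$.*

*Proof.* Choose $r>0$ so that the closed balls of radius $r$ about the $q_k$ are disjoint and omit $0$. Put $\delta=re^{-1/\mu}$. Let $\theta(s)$ equal $1$ on $[0,\delta]$, $\mu\log(r/s)$ on $[\delta,r]$, and $0$ for $s\ge r$.

There is a linear operator $J_k$ with $J_kp_k=b_k$ which is the sum of $\langle b_k,p_k\rangle\|p_k\|^{-2}I$ and a skew operator supported on the span of $p_k$ and $b_k$. It is $\mu$-strongly monotone and has norm $\|b_k\|/\|p_k\|\le\frac12$. Define

$$\widehat A(y)=A(y)+\sum_k\theta(\|y-q_k\|)\big[A(q_k)+J_k(y-q_k)-A(y)\big].$$

This mapping takes the required values. The $k$th bracket has norm at most $\|y-q_k\|$, and $|\theta'(s)|\le\mu/s$. Hence, along a segment, the derivative of $\widehat A$ differs by at most $\mu\|w\|$ from a convex combination of $\dot A$ and one of the vectors $J_kw$. Its inner product with $w$ is therefore nonnegative, and its norm is at most $(\frac12+\mu)\|w\|\le\|w\|$. □

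We begin with smooth data.

**Theorem 2.3.** *Let $\|x\|\le R$ on $C$, and assume Conditions 1 and 2. Let $\gamma>0$ satisfy $\gamma L\le\frac12$ and $\gamma\Lambda R\le\frac19$. Then the mapping $M$ in (1.5) is $\beta$-inverse strongly monotone on $C$, and $\mathrm{VI}(C,M)=M^{-1}(0)=S$. The rule (1.5) is stable and evaluates each $A_i$ twice.*

*Proof.* We verify the hypotheses of Lemma 2.1 one index at a time, omitting $i$. Put $r=x-y$. Then $\frac12\|r\|\le\|G\|\le\frac32\|r\|\le3R$, so the zeros of $G$ form $\mathrm{VI}(C,A)$. The mappings $y$, $r$ and $G$ are Lipschitz, and $\|\dot y\|\le\frac32\|w\|$.

The vector $G(x)-\gamma A(y)=x-\gamma A(x)-y$ is normal to $C$ at $y$. Monotonicity of $A$ and of the normal cone gives $\langle\dot G,\dot y\rangle\ge0$. Since $w=\dot y+\dot r$,

$$\langle\dot G,w\rangle\ge\langle\dot G,\dot r\rangle=\tfrac12\|\dot G\|^2+\tfrac12\|\dot r\|^2-\tfrac12\|\dot r-\dot G\|^2. \tag{2.7}$$

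Write $r-G=\gamma Br$, where $B=\int_0^1A'(y+sr)\,ds$. We have $\|B\|\le L$, and along the segment $B$ is Lipschitz in $t$ with constant $\frac54\Lambda\|w\|$. Thus

$$\|\dot r-\dot G\|\le\tfrac12\|\dot r\|+\tfrac54\gamma\Lambda\|r\|\|w\|.$$

Insert this into (2.7), and use $(a/2+b)^2\le a^2+\frac43b^2$ and $\|r\|\le2\|G\|$. The result is

$$\langle\dot G,w\rangle\ge\tfrac12\|\dot G\|^2-\tfrac{25}6\gamma^2\Lambda^2\|G\|^2\|w\|^2.$$

As $25/(6\cdot81)<1/16$, summation over $i$ gives (2.2). Stability is immediate from (1.5). □

The values $A_i(x)$ alone are not enough, however they are combined. This extends the negative result of [3] to nonlinear combinations.

**Theorem 2.4.** *Let $N\ge2$ and $\dim H\ge2$, and let $C$ have an interior point. No stable rule of the form $M(x)=\Phi(x,A_1(x),\dots,A_N(x))$ merges all affine systems satisfying Condition 1.*

*Proof.* Suppose that one does. Let $C$ contain the closed ball of radius $r$ about $x$, and fix a unit vector $e$. For $t=(t_1,t_2)$ on the circle of radius $Lr$, put $z(t)=\Phi(x,t_1e,t_2e,0,\dots,0)$.

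Given a unit vector $v\perp e$, let $s=x-rv$ and

$$A_i(y)=\frac{t_i}r\big(\langle y-s,v\rangle e-\langle y-s,e\rangle v\big),\qquad i=1,2,$$

with the other mappings zero. Then $s\in S$ and $M(x)=z(t)$, so (2.1) gives $\langle z(t),v\rangle\ge0$. Since $v$ is arbitrary, $z(t)=\phi(t)e$. By stability, $\phi$ is continuous.

The system with $A_1(y)=L(y-x\pm re)$ and the other mappings zero has the solution $x\mp re$. Hence $\pm\phi(\pm Lr,0)\ge0$ by (2.1). Thus $\phi(t)=0$ for some $t$ on the circle. For the corresponding skew system, $M(x)=0$ although $x\notin S$, a contradiction. □

We now drop Condition 2. For $x\in C$, run the classical projection method with decreasing steps on the problem defining the resolvent of $A_i/L$:

$$q^i_8=x,\qquad q^i_{k+1}=P_C\Big((1-\tau_k)q^i_k+\tau_kx-\frac{\tau_k}LA_i(q^i_k)\Big),\qquad\tau_k=\frac3{k+1},\quad k\ge8. \tag{2.8}$$

Extend $q_k^i$ to real $k\ge8$ by linear interpolation. If $\rho(x)=0$, put $G_i(x)=0$. Otherwise put

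$$G_i(x)=x-q^i_{\nu(x)}(x),\qquad\nu(x)=N\Big(\frac{400R}{\rho(x)}\Big)^2. \tag{2.9}$$

**Theorem 2.5.** *Let $\|x\|\le R$ on $C$, and assume Condition 1. The mapping $M$ defined by (2.3) and (2.9) is $\beta$-inverse strongly monotone on $C$, and $\mathrm{VI}(C,M)=M^{-1}(0)=S$. This rule is stable, is coordinate-free if $C$ is a ball centered at $0$, and satisfies*

$$\operatorname{cost}(\varepsilon)\le N^2(400R/\varepsilon)^2. \tag{2.10}$$

*Proof.* We may take $L=1$, and we omit the index $i$ where possible. Let $u=P_C(x-A(u))$ be the value of the resolvent at $x$. It is a fixed point of each step (2.8). With $y=P_C(x-A(x))$, firm nonexpansiveness of $P_C$ and monotonicity of $A$ give

$$\|y-u\|^2\le\langle A(u)-A(x),y-u\rangle\le\langle A(y)-A(x),y-u\rangle.$$

Hence $\|y-u\|\le\min\{\|x-u\|,\|x-y\|\}$, and so

$$\tfrac12\rho_i(x)\le\|x-u\|\le2\rho_i(x). \tag{2.11}$$

The mapping $(1-\tau_k)I-\tau_kA$ has Lipschitz constant at most

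$$\lambda_k:=\sqrt{(1-\tau_k)^2+\tau_k^2}\le1-\tau_k+\tau_k^2\le\frac{k-1}{k+1}\le\frac{k^2}{(k+1)^2}.$$

If $x\mapsto q_k(x)$ is $(1+9/k)$-Lipschitz, then $q_{k+1}$ has Lipschitz constant at most

$$\lambda_k\Big(1+\frac9k\Big)+\tau_k\le1+\frac9{(k+1)^2}+\frac{9(k-1)}{k(k+1)}\le1+\frac9{k+1}.$$

By induction, for all integers $k\ge8$,

$$\|q_k(x)-u\|\le\frac{128\rho_i(x)}{k^2},\qquad\|q_k(x)-q_k(x')\|\le\Big(1+\frac9k\Big)\|x-x'\|. \tag{2.12}$$

Since $\rho\le2R$, we have $\nu\ge40000$. Thus (2.11) and (2.12) imply

$$0.49\,\rho_i\le\|G_i\|\le3\rho_i. \tag{2.13}$$

In particular, the common zeros of the $G_i$ form $S$. Also $\|G_i\|\le2R$, because $q^i_\nu\in C$.

Fix $x\notin S$, and write $\nu=\nu(x)$ and $p_i=I-G_i$. For $x'$ near $x$, the interpolation involves only integers $k\ge\nu-1$. Therefore (2.12) gives

$$\|p_i(x')-p_i(x)\|\le\Big(1+\frac9{\nu-1}\Big)\|x'-x\|+\frac{256\rho(x)}{(\nu-1)^2}\,|\nu(x')-\nu|.$$

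The function $\rho$ is $3$-Lipschitz, so

$$\limsup_{x'\to x}\frac{\|p_i(x')-p_i(x)\|}{\|x'-x\|}\le1+\frac9{\nu-1}+\frac{1536\,\nu}{(\nu-1)^2}\le1+\frac{1600}\nu. \tag{2.14}$$

For $x\in S$, (2.13) gives $\|G_i(x')-G_i(x)\|\le9\|x'-x\|$. Thus $G_i$ has pointwise Lipschitz constant at most $9$ everywhere on the convex set $C$, and is Lipschitz.

At almost every point of a segment that lies in $S$, all $\dot G_i$ vanish and (2.2) is trivial. At almost every other point, (2.14) yields

$$\langle\dot G_i,w\rangle=\tfrac12\|\dot G_i\|^2+\tfrac12\big(\|w\|^2-\|\dot p_i\|^2\big)\ge\tfrac12\|\dot G_i\|^2-\frac{1700}\nu\|w\|^2.$$

Since $g\ge0.49\rho$, we have $1700N/\nu=17\rho^2/(1600R^2)\le g^2/(16R^2)$. This proves (2.2), and Lemma 2.1 applies.

For $x\notin S$, each $A_i$ is evaluated at most $\nu(x)$ times, which gives (2.10). Stability follows from the formulas when $\rho(x)>0$, and from (2.13) when $\rho(x)=0$. If $C$ is a ball centered at $0$, all the operations commute with orthogonal operators. □

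We turn to the lower bound. Fix orthonormal vectors $e_0,e_1,e_2$, and set

$$Ky=\langle y,e_1\rangle e_2-\langle y,e_2\rangle e_1,\qquad\bar x=\tfrac12e_0+\tfrac14e_1,\qquad\ell(y)=4\langle y,e_0-e_1\rangle. \tag{2.15}$$

Then $\ell(\bar x)=1$, $\|K\bar x\|=\frac14$, and $\ell(Ky)=4\langle y,e_2\rangle$.

The proof of the next lemma starts with a resisting oracle in the manner of Nemirovsky and Yudin [9]. It then realizes one run of the rule, together with a slightly rotated copy of that run, within a single system.

**Lemma 2.6.** *Let $N\ge1$ and $L=1$, and let $C$ be the closed unit ball or $H$. Let $0<\varepsilon\le1/60$, $m=\lfloor(60\varepsilon)^{-2}\rfloor$, and $\dim H\ge2m+3$. Suppose that a stable coordinate-free rule merges all systems satisfying Condition 1 and has $\operatorname{cost}(\varepsilon)\le m$. Then, for every system $A_i=\kappa_iK$ with $\max_i|\kappa_i|=5\varepsilon$, the output $M(\bar x)$ is a multiple of $e_2$.*

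*Proof.* Put $\kappa=5\varepsilon$, so that $\kappa\le\frac1{12}$ and $144\kappa^2m\le1$. Each point chosen by the rule, and its output, lies in the span of the input and the previous answers, because it is fixed by the reflection in that span.

*Step 1: a run with independent answers.* Extend $e_0,e_1,e_2$ to an orthonormal family $e_0,\dots,e_{m+2}$, and let $0<\sigma\le\frac1{12}$. Start with $\widetilde A_i=\kappa_iK+\sigma I$, and run the rule at $\bar x$.

Call an evaluation $(i,q)$ *new* if $q\neq0$ and this pair has not occurred before. At the $k$th new evaluation $(i_k,q_k)$, for $k\le m$, add to $\widetilde A_{i_k}$ the mapping

$$y\mapsto\frac\sigma{2m}\operatorname{dist}(y,Y_k)\,e_{k+2}$$

before answering. Here $Y_k$ consists of $0$ and the points used earlier with the index $i_k$.

Earlier answers do not change, so we obtain a genuine run on the final system $(\widetilde A_i)$. Its mappings vanish at $0$, are $\frac\sigma2$-strongly monotone and $\frac12$-Lipschitz, and satisfy

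$$\|\widetilde A_i(y)-\kappa_iKy\|\le\tfrac32\sigma\|y\|. \tag{2.16}$$

As $\sigma\to0$, the residual at $\bar x$ tends to $\kappa/4>\varepsilon$. We take $\sigma$ so small that it exceeds $\varepsilon$. The run then has $n\le m$ new evaluations.

Let $a_1,\dots,a_n$ be their answers. All other answers are zero or repetitions. Put $V_k=\operatorname{span}\{\bar x,a_1,\dots,a_k\}$. By induction $V_k\subset\operatorname{span}\{e_0,\dots,e_{k+2}\}$, and

$$q_k\in V_{k-1}\setminus\{0\},\qquad a_k\notin V_{k-1},\qquad a_k-\kappa_{i_k}Kq_k-\sigma q_k\perp e_0,e_1,e_2. \tag{2.17}$$

The output $z_\sigma$ belongs to $V:=V_n$.

*Step 2: an auxiliary inner product.* We construct an inner product $[\cdot,\cdot]$ on $V$, with norm $|\cdot|$, such that

$$[\bar x,y]=\ell(y)\quad(y\in V),\qquad[a_k,q_k]=\sigma|q_k|^2,\qquad|a_k|\le\tfrac13|q_k|. \tag{2.18}$$

We define it successively on the spaces $V_k$, maintaining also

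$$\|Ky\|^2\le\Gamma_k|y|^2\quad(y\in V_k),\qquad\Gamma_k:=\tfrac1{16}(1+144\kappa^2)^k<\tfrac14. \tag{2.19}$$

On $V_0$, set $|\bar x|=1$. Suppose that the construction is complete on $V_{k-1}$, and write $q=q_k$. On $V_{k-1}$, the functional $\psi(y)=\kappa_{i_k}\ell(Ky)$ is bounded in absolute value by $4\kappa\|Ky\|\le2\kappa|y|$, and it vanishes at $\bar x$. Hence $\psi=[h,\cdot]$ for some $h\in V_{k-1}$ with $|h|\le2\kappa$ and $[h,\bar x]=0$.

Put $d=\psi(q)\bar x-\ell(q)h$. Direct calculation and Bessel's inequality give

$$[d,q]=0,\qquad\ell(d)=\psi(q),\qquad|d|^2=[h,q]^2+[\bar x,q]^2|h|^2\le4\kappa^2|q|^2.$$

By (2.17), the vector $f=a_k-\sigma q-d$ lies outside $V_{k-1}$ and satisfies $\ell(f)=0$. Extend the inner product by declaring $f$ orthogonal to $V_{k-1}$, with $|f|=|q|/4$. The first two relations in (2.18) follow, and

$$|a_k|^2\le\big(\sigma^2+4\kappa^2+\tfrac1{16}\big)|q|^2\le\tfrac19|q|^2.$$

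Finally, $Kf=\kappa_{i_k}K^2q-Kd$, so

$$\|Kf\|\le3\kappa\sqrt{\Gamma_{k-1}}\,|q|=12\kappa\sqrt{\Gamma_{k-1}}\,|f|.$$

The Cauchy–Schwarz inequality now gives (2.19) on $V_k$.

*Step 3: rotating the run.* Since $\dim V\le m+1\le\dim V^\perp$, there is a linear map $U:V\to V^\perp$ with $\langle Uy,Uy'\rangle=[y,y']$. Extend it by zero on $V^\perp$. The operators $Q_t=\exp(t(U-U^*))$ are orthogonal, and

$$(Q_ty-y)/t\to Uy\qquad(t\to0,\ y\in V).$$

By (2.18), the vectors $p_k=Q_tq_k-q_k$ and $b_k=Q_ta_k-a_k$ satisfy (2.6), with $\mu=\sigma/2$ and any prescribed $\delta$, for all small $t>0$. Apply Lemma 2.2 to each $\widetilde A_i$ and the points $q_k$ with $i_k=i$. We obtain monotone $1$-Lipschitz mappings $\widehat A_i$ with

$$\widehat A_i(0)=0,\qquad\widehat A_{i_k}(q_k)=a_k,\qquad\widehat A_{i_k}(Q_tq_k)=Q_ta_k.$$

This system satisfies Condition 1. At $\bar x$, the rule repeats the run of Step 1 and returns $z_\sigma$. Being coordinate-free, at $Q_t\bar x$ it performs the rotated run and returns $Q_tz_\sigma$. Monotonicity of the merged mapping gives

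$$\langle Q_tz_\sigma-z_\sigma,\,Q_t\bar x-\bar x\rangle\ge0.$$

Dividing by $t^2$ and letting $t\to0$, we find $\ell(z_\sigma)=[\bar x,z_\sigma]\ge0$.

*Step 4: passage to the limit.* For the system $A_i=\kappa_iK$, the span property gives $M(\bar x)=\zeta_0e_0+\zeta_1e_1+\zeta_2e_2$. By (2.16) and stability, $z_\sigma\to M(\bar x)$ as $\sigma\to0$. Hence $\zeta_0\ge\zeta_1$.

Both $0$ and $e_0$ belong to $S$, so (2.1) gives $\zeta_1\ge-2\zeta_0$ and $\zeta_1\ge2\zeta_0$. Thus $\zeta_0\ge\zeta_1\ge2|\zeta_0|$, which forces $\zeta_0=\zeta_1=0$. □

**Theorem 2.7.** *Let $N\ge2$, and consider a stable coordinate-free rule merging all systems that satisfy Condition 1.*

(i) *If $C$ is the closed ball of radius $R$ about $0$, $0<\varepsilon\le R/60$, and $\dim H\ge2(R/(60\varepsilon))^2+3$, then*

$$\operatorname{cost}(\varepsilon)>\Big(\frac R{60\varepsilon}\Big)^2. \tag{2.20}$$

(ii) *If $C=H$ is infinite-dimensional, then $\operatorname{cost}(\varepsilon)=\infty$ for every $\varepsilon>0$.*

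*Proof.* (i) By scaling, take $R=L=1$. Suppose that (2.20) fails, so that Lemma 2.6 applies. Let $(\kappa_1,\kappa_2)$ run over the boundary of the square $[-5\varepsilon,5\varepsilon]^2$, and set the other $\kappa_i$ equal to zero. Then $M(\bar x)=\phi(\kappa_1,\kappa_2)e_2$, and $\phi$ is continuous by stability.

The reflection $Q$ in $e_2^\perp$ fixes $\bar x$ and satisfies $QKQ=-K$. As the rule is coordinate-free, $\phi$ is odd, so it has a zero. For the corresponding system, $\bar x\in\mathrm{VI}(C,M)$, whereas $\rho(\bar x)=5\varepsilon/4>0$. This is a contradiction.

(ii) Lemma 2.6 also covers $C=H$. The same argument therefore proves (2.20) for every $R\ge60\varepsilon$. □

*Remark.* For fixed $N\ge2$, Theorems 2.5 and 2.7 show that the optimal cost of a stable coordinate-free rule on an infinite-dimensional ball has order $(R/\varepsilon)^2$. The lower bound allows arbitrary choices of step sizes and stopping times, since continuity is required only of the output. We make no claim about rules that are unstable or depend on coordinates. The numerical constants and the dependence on $N$ have not been optimized.

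## 3. Applications

Many methods need the solution set to be given as the fixed point set of a nonexpansive mapping. Section 2 supplies explicit mappings of this kind. The case $N=1$ is already of interest, in view of the negative result in [6].

**Theorem 3.1.** *Under the hypotheses of Theorem 2.3 or Theorem 2.5, let $M$ be the mapping given there. Then $T:=P_C(I-\beta M)$ is a nonexpansive self-mapping of $C$ with fixed point set $S$. In particular, on a bounded $C$, a single variational inequality satisfying Conditions 1 and 2 has a nonexpansive reformulation using two evaluations and two projections.*

*Proof.* Since $M$ is $\beta$-inverse strongly monotone, $I-\lambda M$ is nonexpansive for $0\le\lambda\le2\beta$. The fixed points of $T$ form $\mathrm{VI}(C,M)=S$. □

Without Condition 2, the cost (2.10) of this reformulation has the best possible order.

**Theorem 3.2.** *Let $N=1$, and let $C$, $\varepsilon$ and $H$ be as in Theorem 2.7(i). Suppose that a stable coordinate-free rule produces, for every monotone $L$-Lipschitz $A:C\to H$, a nonexpansive mapping $T:C\to C$ with fixed point set $\mathrm{VI}(C,A)$. Then its cost satisfies (2.20).*

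*Proof.* Take $R=L=1$. The mapping $M=I-T$ is $\frac12$-inverse strongly monotone. Testing its variational inequality at $u$ with $v=T(u)$ shows that $\mathrm{VI}(C,M)$ is the fixed point set of $T$. Thus $M$ defines a merging rule.

If (2.20) fails, Lemma 2.6 gives $\langle M(\bar x),\bar x\rangle=0$ for $A=5\varepsilon K$. As $M(0)=0$, inverse strong monotonicity forces $M(\bar x)=0$. But $\bar x\notin\mathrm{VI}(C,A)$. □

In particular, on an infinite-dimensional ball, no stable coordinate-free variant of the extragradient step with a bounded number of stages is nonexpansive, with the correct fixed points, for all monotone $L$-Lipschitz data.

Finally, either mapping $M$ can replace (1.3) in the iteration of [1]. This gives an explicit method whose unperturbed steps are contractions.

**Theorem 3.3.** *Let $M$ be as in Theorem 3.1. Suppose that the numbers $0<\alpha_n\le1$ and the errors $\xi_n\in H$ satisfy*

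$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\frac{|\alpha_n-\alpha_{n+1}|}{\alpha_n^2}\to0,\qquad\frac{\|\xi_n\|}{\alpha_n}\to0.$$

*Then, for every $x_0\in C$, the sequence*

$$x_{n+1}=P_C\big(x_n-\beta[M(x_n)+\xi_n+\alpha_nx_n]\big) \tag{3.1}$$

*converges strongly to the element $u^*$ of least norm in $S$.*

*Proof.* We follow the argument of [1, Theorems 2.7 and 2.8]. Since $\beta/(1-\beta\alpha_n)\le2\beta$, the mapping $P_C((1-\beta\alpha_n)I-\beta M)$ is a contraction with constant $1-\beta\alpha_n$. Its fixed point $y_n$ lies in $\mathrm{VI}(C,M+\alpha_nI)$. Testing with $u^*$ gives

$$\beta\|M(y_n)\|^2+\alpha_n\langle y_n,y_n-u^*\rangle\le0.$$

Hence $\|y_n\|\le\|u^*\|$ and $M(y_n)\to0$. By inverse strong monotonicity, every weak cluster point of $\{y_n\}$ is a zero of $M$. The bound on the norms then gives $y_n\to u^*$ strongly.

Adding the variational inequalities for $y_n$ and $y_{n+1}$ yields $\|y_n-y_{n+1}\|\le R|\alpha_n-\alpha_{n+1}|/\alpha_n$. Thus $\Delta_n=\|x_n-y_n\|$ satisfies

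$$\Delta_{n+1}\le(1-\beta\alpha_n)\Delta_n+o(\alpha_n).$$

Since $\sum_n\alpha_n=\infty$, this implies $\Delta_n\to0$ (see [1, Lemma 2.4]). □

## References

[1] J. K. Kim and N. Buong, "An iteration method for common solution of a system of equilibrium problems in Hilbert spaces," *Fixed Point Theory and Applications*, vol. 2011, Article ID 780764, 15 pages, 2011.

[2] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, no. 1, pp. 117–136, 2005.

[3] N. T. T. Ha, T. T. H. Thanh, N. N. Hai, H. D. Manh, and B. V. Dinh, "A note on the combination of equilibrium problems," arXiv:1904.06013, 2019.

[4] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekonomika i Matematicheskie Metody*, vol. 12, pp. 747–756, 1976.

[5] P. Tseng, "A modified forward-backward splitting method for maximal monotone mappings," *SIAM Journal on Control and Optimization*, vol. 38, no. 2, pp. 431–446, 2000.

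[6] E. Gorbunov, N. Loizou, and G. Gidel, "Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity," in *Proceedings of the 25th International Conference on Artificial Intelligence and Statistics*, 2022.

[7] J. Diakonikolas, "Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities," in *Proceedings of the 33rd Conference on Learning Theory*, 2020.

[8] E. K. Ryu, "Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting," arXiv:1802.07534, 2018.

[9] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, NY, USA, 1983.
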